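# Fan Minors Decide When Small-Signal Certificates Give Size-Independent Disturbance Margins in DC Microgrids with Stiff Sources and Inductively Connected Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized phase conditions can certify that a DC microgrid is small-signal stable however it is wired. This paper determines on which topologies such a certificate also protects the nonlinear system against disturbances of a fixed size, independent of the number of buses. We consider stiff sources at a common voltage, RL lines of any resistance, and loads of any rating. The loads come from a compact library of nonlinear models, connect through an inductance, and are stable on a stiff source. We prove that every certified library has a size-independent margin on a class of topologies if and only if the class excludes some *fan* (a path joined to a hub) as a minor. For libraries with one line time constant, we also decide the question for every library and every class, apart from one borderline case. The main tool is an entrywise bound of complex transfer impedances by DC transfer resistances on graphs without a large fan minor.

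## I. Introduction

A DC microgrid that is extended by its users cannot be studied anew each time a line or a load is added. Its regulated converters act as negative resistances at low frequency, so some guarantee of stability is still needed. The guarantee should depend on the components and on as little else as possible.

For small signals, guarantees of this kind are available. Belk et al. [2] treated ideal constant power loads. Chevalier et al. [1] allowed arbitrary load dynamics. Their certificate asks that, at each frequency and along a homotopy of controller gains, one rotation move all line and load admittances into the right half plane. Other decentralized conditions appear in [3], [4], and matrix multipliers extend the idea to AC grids in [5]. The authors of [1] list the restriction to small signals as the first limitation of their method. They close by asking whether its conservativeness protects against large disturbances.

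Less is known about that question. Cavanagh et al. [6] certify recovery from a single load switching event on any topology. They assume ideal constant power loads and bound the product of total power and total line resistance. Scalable large-signal results also exist for particular controllers [7]. In the controls literature, disturbance bounds that do not grow with the network are studied as string stability [8] and scalable input-to-state stability [9], [10], mostly through sufficient conditions on the couplings.

Every small-signal stable network tolerates some disturbance. The difficulty is that the tolerated size may tend to zero as the network grows, even while all eigenmodes keep a common decay rate. We identify the graph structure responsible for this. All results concern stiff sources, RL lines, and inductively connected loads that are stable on a stiff source. The contributions are the following.

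1. On topologies without a given fan minor, the small-signal certificate implies a nonlinear bound on peak deviations, with exponential recovery. Neither the bound nor the admissible disturbance size depends on the number of buses, the line resistances or the load ratings (Theorem 2).
2. If a certified library strictly violates an opposing argument criterion [11], then *every* topology with a large fan minor carries a network whose margin is exponentially small in the size of the fan (Theorem 4).
3. If all lines share one time constant and that criterion holds strictly, the margin is uniform over all topologies (Theorem 3).

The first result rests on a comparison between transfer impedances and transfer resistances (Theorem 1). Related comparisons of Green's functions are known for real potentials and quasi-metric kernels [12]. Here both the branch and the shunt coefficients are complex, so there is no maximum principle. We use Kron reduction [13] and Tutte's decomposition [14]. Fans are already known as obstructions to shallow decompositions of graphs and matroids [15].

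Section II gives the model. Section III proves the impedance bound, and Section IV derives the disturbance margins. Section V describes the consequences for design, Section VI discusses limitations, and Section VII concludes.

## II. Technical Background

Inequalities between vectors or matrices, and absolute values in them, are entrywise. For the state of a single load, $|z|$ is the Euclidean norm.

### A. DC Load Model

A *load type* $\theta$ is a device together with an operating point. At that point, one unit of rating draws the current $I_\theta$, and the bus voltage is $D_\theta$ below the source voltage $V_0$. The deviations $v$, $i$, $z$ of voltage, current and internal state obey

$$\dot z=A_\theta z+b_\theta v+f_\theta(z)+d,\qquad i=c_\theta^\top z, \tag{1}$$

where $d$ is a piecewise continuous disturbance. The admittance is $Y_\theta(s)=c_\theta^\top(s-A_\theta)^{-1}b_\theta$.

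**Definition 1.** A *library* consists of a compact set $\mathcal T\subset(0,\infty)$ of line time constants and a compact set $\Theta$ of load types with these properties:

- $A_\theta,b_\theta,c_\theta$, $I_\theta>0$ and $D_\theta\ge0$ depend continuously on $\theta$;
- $A_\theta$ is Hurwitz and $c_\theta^\top b_\theta>0$;
- on the unit ball, $f_\theta$ is Lipschitz and $|f_\theta(z)|\le\gamma|z|^2$, with $\gamma$ independent of $\theta$.

The condition $c_\theta^\top b_\theta>0$ says that the load connects through an inductance. An averaged converter with its input capacitor, placed behind a filter inductor or a service line, has this form.

### B. Network Model

A *topology* is a finite connected graph $\Gamma$ with a root $o$, which represents all the sources merged into one vertex. The other vertices are *buses*.

A *network* assigns to each edge a conductance $g_e>0$ and a time constant $\tau_e\in\mathcal T$. It assigns to each bus a rating $m_u\ge0$ and, if $m_u>0$, a load type $\theta_u$. Let $a_e$ be the signed incidence vector of $e$ on the buses, and set

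$$L=\sum_e g_ea_ea_e^\top,\qquad R=L^{-1}\ge0 .$$

We require the operating points to form an equilibrium. That is, the vector of drops $D=R\,(m_uI_u)_u$ must satisfy $D_u=D_{\theta_u}$ at every loaded bus.

The dynamics consist of (1) at each loaded bus and

$$\tau_e\dot J_e+J_e=g_ea_e^\top v,\qquad \sum_eJ_ea_e+(m_ui_u)_u=0. \tag{2}$$

Differentiating the second equation gives a positive definite linear system for $v$. Thus (1)–(2) is an ordinary differential equation on the subspace where the current law holds.

The largest drop occurs at a loaded bus, so

$$Rm\le\delta:=\max_\theta D_\theta\big/\min_\theta I_\theta. \tag{3}$$

On the loaded buses, the nonnegative matrix $R\operatorname{diag}(m_uI_u/D_u)$ has the positive eigenvector $D$ with eigenvalue 1. Its spectral radius is therefore 1, which gives

$$\sum_{m_u>0}\frac{m_uI_u}{D_u}|x_u|^2\le x^*Lx\quad\text{for all }x. \tag{4}$$

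### C. The Small-Signal Certificate

Write $y_\tau(s)=1/(1+s\tau)$.

**Definition 2.** A library is *certified* if for every $\omega\ge0$ there is an angle $\phi$ such that, at $s=j\omega$,

$$\operatorname{Re}\{e^{j\phi}y_\tau\}>0,\quad \operatorname{Re}\{e^{j\phi}(I_\theta y_\tau+D_\theta Y_\theta)\}>0\qquad\forall\tau\in\mathcal T,\ \theta\in\Theta. \tag{5}$$

For $\omega>0$, the phase condition of [1] at nominal gain implies (5). At $\omega=0$, (5) reads $I_\theta+D_\theta Y_\theta(0)>0$. This quantifies the assumption in [1] that the system stays away from the tip of the nose curve.

Fix $\tau_0\in\mathcal T$, and put $\ell_\tau=(1+s\tau_0)y_\tau$ and $K_\theta=(1+s\tau_0)Y_\theta$. Both are analytic and positive at $s=\infty$. Define

$$\mathbf Y(s,\alpha)=\sum_eg_e\ell_{\tau_e}(s)\,a_ea_e^\top+\alpha\operatorname{diag}(m_uK_u(s)),\qquad \mathbf Y(s)=\mathbf Y(s,1).$$

The next lemma is a quantitative form of the homotopy argument of [1].

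**Lemma 1.** *For a certified library there are $c_0,\lambda,s_0>0$ such that, for every network and every $\alpha\in[0,1]$,*

$$|x^*\mathbf Y(s,\alpha)x|\ge c_0\,x^*Lx\quad\text{on }\ \mathcal U=\{|\operatorname{Re}s|\le2\lambda\}\cup\{s_0\le|s|\le\infty\},$$

*and $\mathbf Y(s,\alpha)$ is invertible for $\operatorname{Re}s\ge-2\lambda$.*

*Proof.* Take $\lambda$ small and $s_0$ large. Then $2\lambda\tau<1$ for all $\tau$, $\|e^{A_\theta t}\|\le Ce^{-3\lambda t}$, and both $\ell_\tau$ and $(1+s\tau_0)(s-A_\theta)^{-1}$ are uniformly bounded on $\mathcal U$.

The inequalities (5), written for $\ell_\tau$ and $K_\theta$, are strict on the compact circle $j\mathbb R\cup\{\infty\}$. After shrinking $\mathcal U$, there is therefore a $c_0>0$ such that each $s\in\mathcal U$ admits $\phi$ and $c\ge c_0$ with

$$\operatorname{Re}\{e^{j\phi}\ell_\tau\}\ge c,\qquad D_\theta\operatorname{Re}\{e^{j\phi}K_\theta\}\ge-(c-c_0)I_\theta .$$

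By (4), $\operatorname{Re}\{e^{j\phi}x^*\mathbf Y(s,\alpha)x\}\ge c_0x^*Lx$.

By the argument principle, the number of zeros of $\det\mathbf Y(s,\alpha)$ in $\operatorname{Re}s\ge-2\lambda$ does not depend on $\alpha$. At $\alpha=0$ there are none, since $\operatorname{Re}y_\tau>0$ there. ∎

**Definition 3.** A library has a *uniform margin* on a class $\mathcal G$ of topologies if for every $\eta>0$ there is an $\varepsilon>0$ with the following property. In every network with topology in $\mathcal G$, started at equilibrium, $\sup_{u,t}|d_u(t)|\le\varepsilon$ implies $\sup_{u,t}|z_u(t)|\le\eta$.

**Problem 1.** *On which classes of topologies does every certified library have a uniform margin?*

The *fan* $F_k$, $k\ge2$, is a path on $k$ vertices together with a hub adjacent to all of them. A *minor* of a graph is obtained by deleting vertices or edges and contracting edges. A class *excludes a fan* if some $F_k$ is a minor of none of its members.

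## III. Transfer Impedance Bounds

This section works at a single frequency. We show that an entrywise bound survives Kron reduction, prove it for rings, extend it to 2-connected graphs, and finally glue these together.

**Definition 4.** Let $\Lambda\ge1$. A complex matrix $\mathbf Y=\sum_ey_ea_ea_e^\top+\operatorname{diag}(\sigma)$ is *$\Lambda$-comparable* with $L$ if

$$|y_e|\le\Lambda g_e,\qquad R|\sigma|\le\Lambda,\qquad |x^*\mathbf Yx|\ge x^*Lx/\Lambda\ \ \text{for all }x. \tag{6}$$

A set $T$ of buses is *$C$-dominated*, with $C\ge1$, if $|\mathbf Y_{TT}^{-1}|\le C\,L_{TT}^{-1}$.

We call the last inequality of (6) coercivity, and write $Z=\mathbf Y^{-1}$. Three facts will be used without comment:

- Merging parallel edges preserves (6).
- $\mathbf Y_{TT}$ is $\Lambda$-comparable with $L_{TT}$, because $L_{TT}^{-1}\le R_{TT}$. This operation merges the buses outside $T$ into the root, and we call it *grounding* them.
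- A union of disjoint, mutually nonadjacent $C$-dominated sets is $C$-dominated.

We also have

$$\sum_u|\sigma_u||x_u|^2\le\Lambda\,x^*Lx,\qquad |Z_{uu}|\le\Lambda R_{uu}. \tag{7}$$

The first inequality holds because $R\operatorname{diag}|\sigma|$ has spectral radius at most $\Lambda$. For the second, let $x$ be column $u$ of $Z$. Then $|x_u|=|x^*\mathbf Yx|\ge x^*Lx/\Lambda\ge|x_u|^2/(\Lambda R_{uu})$.

### A. Kron Reduction

Split the buses into sets $S$ and $T$. Let $\mathbf Y'$ and $L'$ be the Schur complements on $S$. For $a\in S\cup\{o\}$, let $y_{Ta}$ be the vector of branch coefficients between $T$ and $a$. Put $P_a=\mathbf Y_{TT}^{-1}y_{Ta}$ and $P=(P_a)_{a\in S}$.

Since $\sum_{a\in S\cup\{o\}}P_a=\mathbf 1-\mathbf Y_{TT}^{-1}\sigma_T$, the branch and shunt coefficients of $\mathbf Y'$ are

$$y'_{ab}=y_{ab}+y_{Ta}^\top P_b\quad(a\ne b),\qquad \sigma'_a=\sigma_a+P_a^\top\sigma_T. \tag{8}$$

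Block inversion gives

$$Z=\begin{bmatrix}0&0\\0&\mathbf Y_{TT}^{-1}\end{bmatrix}+\begin{bmatrix}\mathrm{Id}\\P\end{bmatrix}\mathbf Y'^{-1}\begin{bmatrix}\mathrm{Id}\\P\end{bmatrix}^\top. \tag{9}$$

The same formulas hold for $L$, with conductances $g'_{ab}$ and a nonnegative matrix $P^0$ in place of $P$.

Coercivity is inherited with the same constant. Indeed, for $x=(x_S,Px_S)$,

$$|x_S^*\mathbf Y'x_S|=|x^*\mathbf Yx|\ge x^*Lx/\Lambda\ge x_S^*L'x_S/\Lambda. \tag{10}$$

**Lemma 2.** *Let $T$ be $C$-dominated. Then $\mathbf Y'$ is $C\Lambda^2$-comparable with $L'$. If also $|\mathbf Y'^{-1}|\le C'L'^{-1}$ with $C'\ge1$, then $|Z|\le C'C^2\Lambda^2R$. In particular, adding one bus to a $C$-dominated set gives a $C^2\Lambda^3$-dominated set.*

*Proof.* We have $|P_a|\le C\Lambda P^0_a$. By (8), $|y'_{ab}|\le C\Lambda^2g'_{ab}$ and

$$L'^{-1}|\sigma'|\le C\Lambda\,L'^{-1}\big(|\sigma_S|+P^{0\top}|\sigma_T|\big)=C\Lambda\,(R|\sigma|)_S\le C\Lambda^2 .$$

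With (10), this proves comparability. The bound on $Z$ follows by comparing the terms of (9) with those for $L$. If $S$ is a single bus, (10) gives $C'=\Lambda$. ∎

### B. Rings

**Lemma 3.** *If $\Gamma$ is a cycle through the root, then $|Z|\le C(\Lambda)R$.*

*Proof.* Let the cycle have total resistance $r_{\rm tot}$. Let $d_l\le r_{\rm tot}/2$ be the resistance of the shorter arc from the root to bus $l$. This divides the buses into two halves. If $a$ is the farthest bus in the half containing $l$, then

$$R_{al}=d_l(r_{\rm tot}-d_a)/r_{\rm tot}\ge d_l/2 .$$

Hence $\sum_l|\sigma_l|d_l\le4\Lambda$.

Put $\epsilon=1/(6\Lambda^2)$. Ground the farthest bus of each half. Then walk along each half, accumulating $|\sigma_l|d_l$. Whenever the sum exceeds $\epsilon$, ground the current bus and restart. At most $2+4\Lambda/\epsilon$ buses are grounded, so by Lemma 2 it suffices to treat one remaining segment.

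Number the buses of that segment $1,2,\dots$, starting from its grounded end $0$ nearer the root. Let $\rho_l$ be the resistance along the segment from $0$ to $l$. Then $\sum_l|\sigma_l|\rho_l\le\epsilon$.

For $a<b$, the inverses on the segment satisfy $Z_{ab}=x_aZ_{bb}$ and $R_{ab}=(\rho_a/\rho_b)R_{bb}$. Here $x$ solves the homogeneous equations at $1,\dots,b-1$, with $x_0=0$ and $x_b=1$. Rescale $L$ and $\mathbf Y$ together so that $\rho_b=1$. By (7), it remains to bound

$$M=\max_{0<a<b}|x_a|/\rho_a .$$

Let $E$ be the resistive energy on the edges between $0$ and $b$. The vector $\zeta=x-\rho$ vanishes at both ends, and $\sum_l|\zeta_{l+1}-\zeta_l|\le\sqrt{E(\zeta)}$. Extend $\zeta$ by zero. Coercivity and the equations for $x$ give

$$E(\zeta)/\Lambda\le\Lambda\sum_l|\zeta_{l+1}-\zeta_l|+\sum_l|\sigma_l|\rho_l|\zeta_l|\le2\Lambda\sqrt{E(\zeta)} .$$

Thus $\sqrt{E(x)}\le3\Lambda^2$.

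Let $J_l=y_{l,l+1}(x_{l+1}-x_l)$. Since $\sum_l(\rho_{l+1}-\rho_l)|J_l|^2\le\Lambda^2E(x)$, some $|J_l|$ is at most $3\Lambda^3$. Also $J_l-J_{l-1}=\sigma_lx_l$. Therefore

$$|J_l|\le3\Lambda^3+\epsilon M\quad\text{for }0\le l<b .$$

If $\rho_a\ge\epsilon$, then $|x_a|/\rho_a\le\sqrt{E(x)/\rho_a}\le3\Lambda^2/\sqrt\epsilon$.

If $\rho_a<\epsilon$, apply coercivity to the vector that equals $x_l$ for $l\le a$, equals $x_a(1-\rho_l)/(1-\rho_a)$ for $a\le l\le b$, and vanishes elsewhere. By summation by parts, the edges and shunts up to $a$ contribute $\bar x_aJ_a$. Hence

$$\frac{|x_a|^2}{\Lambda\rho_a}\le|x_a||J_a|+|x_a|^2\Big(2\Lambda+\frac{\epsilon}{\rho_a}\Big)\le|x_a||J_a|+\frac{|x_a|^2}{2\Lambda\rho_a}.$$

So $|x_a|/\rho_a\le2\Lambda|J_a|\le6\Lambda^4+M/3$. The two cases together bound $M$ in terms of $\Lambda$. ∎

### C. 2-Connected Topologies

We use the following theorem [14]. Every simple 2-connected graph is assembled from a tree of *pieces* with these properties:

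- Each piece is a cycle, a simple 3-connected graph, or a *bond* (two vertices joined by at least three edges).
- Adjacent pieces share one *virtual edge* and its two ends. Each virtual edge lies in exactly two pieces. Gluing along the virtual edges and deleting them recovers the graph.
- No two cycles are adjacent, and no two bonds are adjacent.

The virtual edges of a piece can be replaced by internally disjoint paths of the graph, each running through the part of the tree beyond that edge. In particular, every piece is a minor.

The Appendix shows that, if there is no $F_k$ minor, the tree has no path on $8k+2$ nodes. It also shows that path lengths in the 3-connected pieces are bounded in terms of $k$.

**Lemma 4.** *If $\Gamma$ is a single edge, or is 2-connected with no $F_k$ minor, then $|Z|\le C(k,\Lambda)R$.*

*Proof.* A single edge is covered by (7). Otherwise, root the tree at a piece containing $o$. The *poles* of a piece are the ends of the virtual edge it shares with its parent. The root piece has the single pole $o$.

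For a piece $t$, let $V_t$ be the set of vertices of $t$ and its descendants, other than the poles of $t$. We show, by induction on the height of the subtree at $t$, that $V_t$ is dominated with a constant depending only on $k$, $\Lambda$ and that height.

Ground everything outside $V_t$, and let $S$ be the set of non-pole vertices of $t$. The set $T=V_t\setminus S$ is the disjoint union of the mutually nonadjacent sets $V_{t'}$ over the children $t'$. It is dominated by induction. By Lemma 2, it suffices to treat the reduced pair on $S$. Up to loops and parallel edges, its graph is the piece $t$ with the poles merged into the root.

- If $t$ is a bond, $S$ has at most one bus.
- If $t$ is a cycle, then $S$ is a single bus or Lemma 3 applies.
- If $t$ is 3-connected, take a depth-first spanning forest of the graph on $S$. Its height is bounded in terms of $k$. Distinct trees of the forest are nonadjacent, and so are the subtrees at the children of any vertex. Starting from the leaves, apply the last assertion of Lemma 2 once per level.

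The tree of pieces has height at most $8k$, so the induction gives the claim. ∎

### D. General Topologies

A chain of blocks can be arbitrarily long, so losing a fixed factor in each block would not suffice. We show that the loss in a block is controlled by the voltage drop across it.

**Theorem 1.** *Let $\Gamma$ have no $F_k$ minor, and let $\mathbf Y$ be $\Lambda$-comparable with $L$. Then*

$$|Z_{uv}|\le C(k,\Lambda)\,R_{uv}\quad\text{for all buses }u,v .$$

*Proof.* Each block of $\Gamma$ (a maximal 2-connected subgraph or a bridge) has a *top*, its vertex nearest the root. Call the top the parent of the other vertices of the block. This defines a tree on the vertices, rooted at $o$.

For a bus $a$, let $T_a$ be the set of its proper descendants. The only outside neighbor of $T_a$ is $a$. Let $t^a$ solve the homogeneous equations on $T_a$ with $t^a_a=1$. Put

$$\tilde\sigma_a=\sigma_a+\sum_{u\in T_a}t^a_u\sigma_u,\qquad M_a=|\sigma_a|+\sum_{u\in T_a}|\sigma_u| .$$

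The vector $\zeta=t^a-\mathbf 1$ satisfies $\mathbf Y_{T_aT_a}\zeta=-\sigma_{T_a}$. By (6) and (7),

$$\sum|\sigma_u||\zeta_u|^2\le\Lambda^2\sum|\sigma_u||\zeta_u| .$$

The Cauchy–Schwarz inequality then gives $\sum|\sigma_u||\zeta_u|\le\Lambda^2M_a$. Hence $|\tilde\sigma_a|\le2\Lambda^2M_a$.

Take a block $B$ with top $p$. Ground $p$, keep only the buses of $B-p$ and their descendants, and eliminate those descendants. By (8), the resulting matrix $\mathbf Y^B$ has the branches of $B$ and the shunts $\tilde\sigma_a$. Let $Z^B$ be its inverse, and let $R^B$ be the resistive counterpart.

Put $w=R|\sigma|$. The resistive current law gives

$$\sum_{a\in B-p}R^B_{ua}M_a=w_u-w_p\le\Lambda\qquad(u\in B-p),$$

with $w_o=0$. Together with (10), this shows that $\mathbf Y^B$ is $2\Lambda^3$-comparable. By Lemma 4, $|Z^B|\le C_1R^B$ with $C_1=C_1(k,\Lambda)$.

If $p\ne o$ and $u\in B-p$, then $t^p_u=1-\sum_aZ^B_{ua}\tilde\sigma_a$. Therefore

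$$|t^p_u|\le1+2\Lambda^2C_1(w_u-w_p).$$

For any descendant $u$ of a bus $a$, the factor $t^a_u$ is the product of these parent-to-child factors. The differences of $w$ telescope, so

$$|t^a_u|\le\exp(2\Lambda^3C_1). \tag{11}$$

Finally, let $p$ be the lowest common ancestor of $u$ and $v$. Two applications of (9) give

$$Z_{uv}=t^p_uZ_{pp}t^p_v+t^a_uZ^B_{ab}t^b_v .$$

The first term is absent if $p=o$. The second is present only if $u$ and $v$ are, or descend from, distinct children $a,b$ of $p$ that lie in one block $B$. The same identity holds for $R$, with all factors $t$ equal to 1. Now apply (7), (11) and $|Z^B|\le C_1R^B$. ∎

## IV. Disturbance Margins of DC Microgrids

### A. From Impedance Bounds to Nonlinear Stability

For signals indexed by buses, write $\|h\|_t=\sup_{t'\le t}e^{-\lambda(t-t')}\max_u|h_u(t')|$.

**Lemma 5.** *Consider a network from a certified library. Suppose a constant matrix $Q$ satisfies $|\mathbf Y(s)^{-1}|\le Q$ on $\mathcal U$, and $Qm\le q$ for a number $q$. Then there are $\varepsilon_0,C>0$, depending only on the library, $\mathcal U$ and $q$, with the following property. If all line and load currents start at their equilibrium values, and all $|z_u(0)|$ and $|d_u(t)|$ are at most $\varepsilon_0$, then*

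$$\|z\|_t+\|v\|_t\le C\Big(e^{-\lambda t}\max_u|z_u(0)|+\|d\|_t\Big)\quad\text{for all }t\ge0. \tag{12}$$

*Proof.* First replace $f+d$ in (1) by an input $w$, and start from zero. The transfer function from $w_{u'}$ to $v_u$ is

$$h_{uu'}(s)=-[\mathbf Y(s)^{-1}]_{uu'}\,m_{u'}(1+s\tau_0)\,c_{u'}^\top(s-A_{u'})^{-1}.$$

It is rational and has no pole in $\operatorname{Re}s\ge-2\lambda$. On $\mathcal U$ it is bounded by $CQ_{uu'}m_{u'}$. The Schwarz lemma at infinity then gives

$$|h_{uu'}(s)-h_{uu'}(\infty)|\le\frac{CQ_{uu'}m_{u'}}{1+|s|}\qquad(\operatorname{Re}s=-2\lambda).$$

The impulse response is therefore a Dirac mass of size at most $CQ_{uu'}m_{u'}$ plus a function $\tilde h$. By Plancherel's theorem, $\|e^{2\lambda t}\tilde h\|_{L^2}\le CQ_{uu'}m_{u'}$. By the Cauchy–Schwarz inequality, a bound of the same form holds for $\|e^{\lambda t}\tilde h\|_{L^1}$.

Sum over $u'$ to bound $v$, and use (1) to bound $z$. This yields

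$$\|z\|_t+\|v\|_t\le C_2\|w\|_t .$$

In the nonlinear system, $c_u^\top z_u(0)=0$. So $z-e^{-\lambda t}z(0)$ solves the linear problem with

$$w_u=f_u(z_u)+d_u+e^{-\lambda t}(A_u+\lambda)z_u(0).$$

As long as all $|z_u|\le\eta_0:=\min\{1,1/(2\gamma C_2)\}$, we have $C_2\|f(z)\|_t\le\|z\|_t/2$. Absorbing this term gives (12). For small $\varepsilon_0$, (12) keeps all $|z_u|$ below $\eta_0/2$, so it holds for all time. ∎

**Theorem 2.** *For every certified library and every $k$, the conclusion of Lemma 5 holds for all networks whose topology has no $F_k$ minor. The constants $\varepsilon_0,C,\lambda$ depend only on the library and $k$.*

*Proof.* By (3) and Lemma 1, there is one $\Lambda$ such that $\mathbf Y(s)$ is $\Lambda$-comparable with $L$ for every network and every $s\in\mathcal U$. By Theorem 1, Lemma 5 applies with $Q=C(k,\Lambda)R$ and $q=C(k,\Lambda)\delta$. ∎

For unrestricted topologies, the relevant quantity is

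$$\mu=\inf_{\theta,\tau,\omega}\Big(I_\theta+D_\theta\operatorname{Re}\{(1+j\omega\tau)Y_\theta(j\omega)\}\Big). \tag{13}$$

Consider a load fed by a single line that produces the drop $D_\theta$. The condition $\mu>0$ keeps its minor loop gain to the right of the line $\operatorname{Re}=-1$. This is an opposing argument criterion in the sense of [11].

**Theorem 3.** *If a certified library has one line time constant and $\mu>0$, then the conclusion of Lemma 5 holds for all its networks, with constants depending only on the library.*

*Proof.* Here $\ell_\tau=1$. After shrinking $\mathcal U$, there is an $\epsilon\in(0,1)$ such that $D_\theta\operatorname{Re}K_\theta\ge-(1-\epsilon)I_\theta$ on $\mathcal U$. Put

$$\tilde L=L-(1-\epsilon)\operatorname{diag}(m_uI_u/D_u),$$

with zero entries at unloaded buses. By (4), $\tilde L$ is positive definite. Its off-diagonal entries are nonpositive, so $Q=\tilde L^{-1}\ge0$.

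The triangle inequality in each row gives $\tilde L|x|\le|\mathbf Y(s)x|$. Hence $|\mathbf Y(s)^{-1}|\le Q$. Since $\tilde LD=\epsilon(m_uI_u)_u$, we have $Qm\le\delta/\epsilon$, and Lemma 5 applies. ∎

### B. The Problem of Large Fans

A fan can carry a cascade of stages that each amplify a ripple. Its spokes supply the DC current, so the voltage drop does not accumulate along the cascade. The nonlinear step below follows the classical argument for instability by linearization [16], with the stage index in the role of time.

**Theorem 4.** *Let a certified library have $\mu<0$. There are $\eta,C>0$ and $\rho>1$ with the following property. Every topology with an $F_{2n}$ minor, $n\ge2$, carries a network in which a disturbance of size at most $C\rho^{-n}$, applied to one load, drives some $|z_u|$ from zero to above $\eta$.*

*Proof.* Choose $\theta$ and $\tau$ for which the expression in (13) is negative at some frequency. Then $D_\theta>0$. Take $\tau_0=\tau$, put $\kappa=I_\theta/D_\theta$, and drop the subscript $\theta$.

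*Step 1: an ideal cascade.* Couple $n$ copies of (1) by

$$\tau\frac{di}{dt}+i=-\mathbf Hv,\qquad(\mathbf Hv)_1=\kappa v_1,\quad(\mathbf Hv)_l=\kappa v_l+g(v_l-v_{l-1})\ \ (l\ge2). \tag{14}$$

Each linearized stage is stable. This follows from Lemma 1 for a one-bus network, with $\alpha=1$ or $\alpha=\kappa/(\kappa+g)$. The transfer function from $v_{l-1}$ to $v_l$ is

$$H(s)=\frac{g}{g+\kappa+K(s)} .$$

At some frequency $\operatorname{Re}(\kappa+K)<0$, so $|H|>1$ there when $g$ is large. Fix such a $g$. Since $H(0)$ and $H(\infty)$ lie in $(0,1)$, the value $\rho=\max_\omega|H(j\omega)|>1$ is attained at some $\omega_*\in(0,\infty)$.

Apply a sinusoid of frequency $\omega_*$ to the first load. Let $\bar z_l,\bar v_l$ be the response of the linearized cascade from rest. Because $c\ne0$, a disturbance of size at most $C\beta_1$ can give $\bar v_1$ any steady amplitude $\beta_1$. Then $\bar v_l$ has steady amplitude $\beta_l=\rho^{l-1}\beta_1$.

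*Step 2: the nonlinear response.* Suppose that the nonlinear cascade satisfies $|z_l(t)|\le\eta$ for all $l$ and $t$. Define the seminorm

$$[h]=\limsup_{T\to\infty}\Big(\frac1T\int_0^T|h|^2dt\Big)^{1/2}.$$

The gain of a stable linear system in this seminorm is at most its $H_\infty$ norm.

Considering the cases $|z_l|\le2|\bar z_l|$ and $|z_l|>2|\bar z_l|$ shows that

$$|z_l|^2\le4|\bar z_l|^2+2\eta|z_l-\bar z_l| .$$

Put $e_l=[v_l-\bar v_l]$, $\xi_l=[z_l-\bar z_l]$, $\varphi_l=[f(z_l)]$ and $e_0=0$. With constants independent of $n$, $l$ and $\eta$,

$$e_l\le\rho e_{l-1}+C\varphi_l,\qquad\xi_l\le C(e_{l-1}+\varphi_l),\qquad\varphi_l\le C(\beta_l^2+\eta\xi_l).$$

For $\eta$ below some $\eta_1<1$, these imply $e_l\le\rho^{3/2}e_{l-1}+C\beta_l^2$. Since $\beta_l^2$ grows by the larger factor $\rho^2$, we obtain $e_l\le C\beta_l^2$. It follows that $\xi_n\le C_3\beta_n^2$.

Because $b\ne0$, we have $[\bar z_n]=c_3\beta_n$ with $c_3>0$ independent of $n$. Choose $\beta_n=c_3/(2C_3)$, which requires a disturbance of size at most $C\rho^{-n}$. Then

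$$\eta\ge[z_n]\ge c_3\beta_n-C_3\beta_n^2=c_3^2/(4C_3).$$

This is false for $\eta=\tfrac12\min\{\eta_1,c_3^2/(4C_3)\}$. With this $\eta$, some $|z_l|$ therefore exceeds $\eta$ at a finite time.

The voltages in (14) are found by inverting $\tau c^\top b\,\mathrm{Id}+\mathbf H$. So the differential equation depends continuously on $\mathbf H$, and the same conclusion holds for every matrix close enough to $\mathbf H$.

*Step 3: embedding the cascade.* Since $\Gamma$ is connected, the connected sets that contract to the vertices of $F_{2n}$ can be enlarged to cover all vertices. If the root lies in a path set, merge that set into the hub and keep the longer side of the path. We obtain disjoint connected sets $X\ni o$ and $W_1,\dots,W_n$, where each $W_l$ is adjacent to $X$ and consecutive $W_l$ are adjacent. Choose a bus $u_l\in W_l$.

Give every line the time constant $\tau$. For small $q,\nu>0$, assign conductances as follows:

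- $1/\nu$ to each edge inside $X$ or inside some $W_l$;
- $\kappa q^l$ to one edge between $W_l$ and $X$;
- $gq^l$ to one edge between $W_{l-1}$ and $W_l$, for $l\ge2$;
- $\nu$ to every other edge.

Let $L'$ be the Schur complement of $L$ on $u_1,\dots,u_n$. For fixed values at these buses, the energy minimizer is constant on $X$ and on each $W_l$ up to $O(\sqrt\nu)$. So, as $\nu\to0$, $L'$ tends to the Laplacian of the weighted fan with its hub grounded.

Place loads of type $\theta$ only at the $u_l$, with ratings $m=L'\mathbf 1/\kappa$. These ratings tend to $q^l$, so they are positive for small $\nu$. They make the drop at every load exactly $D_\theta$, as a network requires.

All time constants are equal, so eliminating the unloaded buses from (2) gives

$$\tau\frac{di}{dt}+i=-\operatorname{diag}(m)^{-1}L'v .$$

The matrix $\operatorname{diag}(m)^{-1}L'$ tends to $\mathbf H$ as $\nu\to0$ and then $q\to0$. Step 2 completes the proof. ∎

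By Lemma 1, all the networks in Theorem 4 are small-signal stable with a common decay rate. The example below shows that certified libraries with $\mu<0$ exist. Theorems 2–4 therefore solve Problem 1.

> **Corollary 1.** *Let $\mathcal G$ be any class of topologies, with libraries as in Definition 1.*
>
> 1. *Every certified library has a uniform margin on $\mathcal G$ **if and only if** $\mathcal G$ excludes a fan.*
> 2. *A certified library with one line time constant and $\mu\ne0$ has a uniform margin on $\mathcal G$ **if and only if** $\mu>0$ or $\mathcal G$ excludes a fan.*

### C. Constant Power Load Example

Consider a constant power load with capacitor $C_f$, placed behind a service line of impedance $r(1+s\tau)$, and let $\mathcal T=\{\tau\}$. Let $V_C$ be the capacitor voltage and $G=I/V_C$. Then

$$K=\frac{K_L}{1+rK_L},\qquad K_L=(1+s\tau)(sC_f-G).$$

Suppose $C_f>\tau G$ and $V_C>V_0/2$, conditions of the kind found in [2]. Then $1+rK_L$ is Hurwitz, $\operatorname{Im}K(j\omega)>0$ for $\omega>0$, and $I+DK(0)>0$. So the library is certified.

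The quadratic $1+rK_L$ has damping ratio $\zeta$, where

$$4\zeta^2=\frac{r(C_f-\tau G)^2}{(1-rG)\,\tau C_f}.$$

With $\zeta'=\min\{\zeta,\tfrac12\}$, the maximum of $\operatorname{Re}\{1/(1+rK_L)\}$ over frequency is $1/\big(4\zeta'(1-\zeta')(1-rG)\big)$. Since $rK=1-1/(1+rK_L)$, the number $\mu$ has the sign of

$$4\zeta'(1-\zeta')(1-rG)(1+rI/D)-1 .$$

Take $V_C=I=1$, $r=0.01$ and $D=0.05$ per unit. The library is certified for $C_f>\tau$, but $\mu<0$ until $C_f\approx37.9\,\tau$. At this operating point, allowing arbitrarily large fans raises the capacitance needed for a uniform margin about 38-fold.

## V. Applications to the Design of DC Microgrids

Within the model of Section II, Corollary 1 offers two ways to obtain a size-independent margin from a certified library.

*1) Restrict the layout.* The following classes exclude a fan:

- Radial feeders with one source each have no $F_2$ minor.
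- Ring mains and their spurs, where no two cycles share a line, have no $F_3$ minor.
- Networks with at most $c$ independent cycles, counted after merging the sources, have no $F_{c+2}$ minor.
- Any number of feeders running between $t$ busbars, one of which is the root, have no $F_{3t+3}$ minor. Otherwise, three consecutive path sets of the minor would lie inside one feeder, and only two lines leave their union.

*2) Restrict the components.* A feeder with a source branch at every bus is a fan. Two parallel feeders with many ties contain large fans, and so do street grids. If such layouts are allowed at every size and the lines share one time constant, then $\mu>0$ is sufficient and $\mu\ge0$ is necessary. This test needs only the operating points and the measured admittances.

## VI. Discussion

The results have the following strengths:

- Theorem 2 needs no frequency-domain test beyond the small-signal certificate.
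- It allows mixed line time constants, arbitrary load dynamics of the form (1), and persistent disturbances at all loads simultaneously.
- Its condition on the class of topologies cannot be weakened.

They also have limitations:

- The margin is uniform but local. No claim of global stability is made.
- The constant in Theorem 1 grows very rapidly with $k$, so it is not a design value. Theorem 4 shows only that exponential deterioration is unavoidable.
- The networks in Theorem 4 use unloaded junctions and widely spread ratings and conductances. Bounding those spreads would pose a different problem.
- Dynamic sources, and capacitors connected directly to a bus, are not covered.
- On classes with arbitrarily large fans, we leave undecided the case $\mu=0$ and the case $\mu>0$ with several line time constants.

## VII. Conclusion

For DC microgrids with stiff sources and inductively connected loads, we have determined when a topology invariant small-signal certificate guarantees a disturbance margin that does not shrink as the grid grows. It does so for every certified library exactly on the classes of topologies that exclude a fan minor. Sharp constants and an extension to multiport AC devices remain open.

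## Appendix: Graphs Without a Large Fan Minor

Statements of the following kind are known in structural graph theory; see [15], [17], [18]. We prove the versions used in Lemma 4.

**Lemma 6.** *If a simple 2-connected graph has no $F_k$ minor, its tree of pieces has no path on $8k+2$ nodes.*

*Proof.* Suppose there is such a path. Each of its $8k$ interior pieces has two distinct virtual edges $e,e'$ leading to its neighbors on the path. Take a cycle of the piece through both, and delete $e$ and $e'$. This leaves two disjoint paths, possibly single vertices, from the ends of $e$ to the ends of $e'$. Concatenating over the pieces gives two disjoint paths $P$ and $Q$. Any other virtual edge that we use is replaced by its path in the graph.

If a piece is not a bond, then $e$ and $e'$ are not parallel, so $P$ or $Q$ advances in it. If a piece is not a cycle, it stays connected after $e$ and $e'$ are deleted. It then contains a *rung*, a path from $P$ to $Q$ whose interior avoids both.

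Divide the interior pieces into consecutive groups of four. In each group, one of the first two pieces contains a rung, and $P$ or $Q$ advances in one of the last two. We obtain $2k$ internally disjoint rungs. Their ends move monotonically along $P$ and $Q$, and consecutive rungs differ in at least one end.

One of the two paths therefore carries at least $k$ distinct ends. Contracting the other path together with the interiors of the rungs gives an $F_k$ minor. ∎

**Lemma 7.** *Let $N=5k^2(2k+2)$. A 3-connected graph with no $F_k$ minor has no path on $n=N^N$ vertices.*

*Proof.* Suppose it has such a path. Partition the vertices into connected sets $W_1,\dots,W_n$, where $W_a$ contains vertex $a$ of the path. Call a pair $a<b$ a *link* of length $b-a$ if $W_a$ and $W_b$ are adjacent.

For each $l$, fewer than $k$ of the sets $W_1,\dots,W_l$ are adjacent to $W_{l+1}\cup\dots\cup W_n$. Otherwise that union would be the hub of an $F_k$ minor. The same holds with the two sides exchanged. So fewer than $k^2$ links cross each gap, and the total length of all links is less than $k^2n$.

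For some $\Delta\in\{1,N,\dots,N^{N-1}\}$, the links with length in $(\Delta,N\Delta]$ thus have total length at most $k^2n/N$. There are at most $k^2n/(N\Delta)$ of these links, and the same bound holds for the number of longer links. Hence at most $4k^2n/(N\Delta)$ indices are ends of links longer than $\Delta$.

Divide $\{1,\dots,n\}$ into $5k^2n/(N\Delta)$ intervals of length $(2k+2)\Delta$. One interval contains no such index. Group its sets, $\Delta$ at a time, into connected sets $U_0,\dots,U_{2k+1}$. For $1\le l\le2k$, the outside neighbors of $U_l$ lie in $U_{l-1}\cup U_{l+1}$.

Suppose $U_1\cup\dots\cup U_k$ contained two disjoint paths from $U_1$ to $U_k$. Both would meet each of $U_1,\dots,U_k$, and each of these sets would contain a rung between them. This would give an $F_k$ minor. By Menger's theorem, one vertex therefore meets all paths from $U_1$ to $U_k$ within that union. The same holds for $U_{k+2}\cup\dots\cup U_{2k+1}$.

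Every path from $U_{k+1}$ to $U_0$ crosses one of these two unions. So two vertices separate $U_{k+1}$ from $U_0$, which contradicts 3-connectivity. ∎
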